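# ENTRYWISE ACCURACY OF NON-SIMPLE SOLUTIONS OF A MATRIX POLYNOMIAL EQUATION ARISING IN STOCHASTIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal nonnegative solution of a matrix polynomial equation of M/G/1 type is studied under relative perturbations of the transition rates. It is shown that the relative sensitivity of each entry is at most a polynomial in the size of the equation times a *crossing number*, the largest conditional expectation of the number of times that the underlying Markov chain crosses a single level. For irreducible stochastic equations, the largest crossing number $\Gamma$ is finite even if the Fréchet derivative at the solution is singular. For such equations, with drift zero or sufficiently above the rounding level, $K$ steps of subtraction-free cyclic reduction with unit roundoff $\mathbf u$ give every entry with relative error at most $K\Gamma\mathbf u$ times a polynomial in the size, plus a truncation term. The bound has no higher-order remainder. It requires the truncation term to be small and $K^2\Gamma\mathbf u$ to be below an inverse polynomial in the size. Examples show that the factor $\Gamma$ is necessary, and that it can stay bounded while the phase process becomes arbitrarily slow.

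**Key words.** Matrix polynomial equation, Minimal nonnegative solution, Non-simple solution, $M$-matrix, Entrywise perturbation, Cyclic reduction, Rounding error.

**AMS subject classifications.** 15A24, 60J22, 65G50, 65H10.

## 1. Introduction.

Let $n\ge2$, and let $A_0,\dots,A_n$ be real $m\times m$ matrices. Our subject is the minimal nonnegative solution $S$ of the matrix polynomial equation (MPE)

$$P(X)=\sum_{k=0}^nA_kX^k=0. \tag{1.1}$$

The solution is *simple* if the Fréchet derivative $P'_S$ is nonsingular.

Seo, Seo, and Kim [14] studied Newton's method for non-simple $S$ and accelerated it by a double step. Slow convergence is only one of the two difficulties of this case. The other is loss of accuracy: the smaller root of $x^2-2x+1-\varepsilon$ is $1-\sqrt\varepsilon$. In a stochastic model, however, the data are the transition rates, and the diagonal of $A_1$ is determined by them. We ask how many digits of each entry of $S$ these data determine, and whether those digits can be computed.

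For finite Markov chains, O'Cinneide [13] and Alfa, Xue, and Ye [1, 2] answered both questions by bounds that depend only on the number of states. For (1.1), Meng, Seo, and Kim [11] studied condition numbers. Xue, Xu, and Li [15] and Chen, Li, and Ma [6] developed entrywise perturbation theories for Riccati and quadratic equations. Bounds built on the inverse of the derivative become infinite at a non-simple solution. For critical Riccati equations, Guo and Higham [8] obtained a normwise bound $O(\varepsilon)$, with a constant depending on the equation, for perturbations that preserve singularity.

Ye [16] and Gu, Li, and Li [7] gave subtraction-free versions of logarithmic reduction. The closest rounding error analysis is that of Nguyen and Poloni [12, Theorem 4.4], for doubling applied to positive recurrent fluid queues. It is of first order and contains the factor $1/(1-\delta)$, where the convergence factor $\delta$ tends to $1$ as the solution becomes non-simple. For square roots of $M$-matrices, Bini, Iannazzo, Meini, and Meng [3] recently analyzed a single step of subtraction-free cyclic reduction, and they observed full accuracy in experiments.

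**Assumption 1.1.** For the MPE (1.1):

1) $A_k\ge0$ for $k\ne1$.
2) $-A_1$ is a nonsingular $M$-matrix.
3) $w=-\sum_kA_k\mathbf 1\ge0$, where $\mathbf 1$ is the vector of ones.

The equations of [14] take this form after a diagonal similarity. Associate with (1.1) the Markov chain on $\mathbb Z\times\{1,\dots,m\}$ that jumps from $(d,a)$ to $(d+k-1,b)$ at rate $(A_k)_{ab}$ and is killed at rate $w_a$. The two coordinates are the *level* and the *phase*. Then $S_{ij}$ is the probability that the chain started at $(1,i)$ reaches level $0$ and first does so in phase $j$ [4, 10]. We call this part of the path a *passage*.

**Definition 1.2.** The *rates* of (1.1) are the entries of $w$, the entries of $A_k$ for $k\neq1$, and the off-diagonal entries of $A_1$. An *$\varepsilon$-perturbation* multiplies each rate by a factor in $[e^{-\varepsilon},e^{\varepsilon}]$ and adjusts the diagonal of $A_1$ accordingly.

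**Definition 1.3.** Let $S_{ij}>0$. Given that the passage from $(1,i)$ ends at $(0,j)$, let $\nu_{ij}(d)$ be the expected number of its jumps from level $d+1$ to level $d$. The *crossing numbers* are

$$\Gamma_{ij}=\sup_{d\ge0}\nu_{ij}(d)\ \ge1,\qquad \Gamma=\max_{S_{ij}>0}\Gamma_{ij}.$$

From Section 4 on, we also use the following condition.

**Assumption 1.4.** $w=0$, and the chain on $\mathbb Z\times\{1,\dots,m\}$ is irreducible.

It holds in the singular case of [14]. Under it, let $\pi>0$ be a left null vector of $\sum_kA_k$, and define the *drift* and the *flow* by

$$\mu=\sum_k(k-1)\pi^TA_k\mathbf 1,\qquad \Phi=\sum_k|k-1|\,\pi^TA_k\mathbf 1. \tag{1.2}$$

Then $S$ is non-simple exactly when $\mu=0$ (cf. [4]). If $\mu\ne0$, differentiating with respect to a scalar factor in front of $A_0$ gives

$$\frac{\big(-P_S'^{-1}(A_0)\big)_{ij}}{S_{ij}}=\sum_{d\ge0}\nu_{ij}(d). \tag{1.3}$$

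Our goal is to show that the sum in (1.3) can be replaced by its largest term, at the cost of a polynomial in $N=m(n-1)$. We prove three results.

- Under Assumption 1.1 alone, an $\varepsilon$-perturbation with $\varepsilon\le1$ changes $\log S_{ij}$ by $O(N^7\Gamma_{ij}\varepsilon)$. Here $\Gamma_{ij}$ is maximized over the segment joining the two equations (Theorem 3.3).
- Under Assumption 1.4, the crossing number $\Gamma$ of the given equation suffices, with a larger power of $N$ (Theorem 4.5).
- Under Assumption 1.4, $K$ steps of cyclic reduction in floating-point arithmetic attain the latter bound, up to a factor $K$ and a truncation term (Theorem 5.3).

The last two results require $\Gamma\varepsilon$ to be small. They cover $\mu=0$, but they exclude nonzero drifts $|\mu|/\Phi$ that are within a polynomial factor of the perturbation size or below it.

We say that a nonnegative quantity *changes by at most $\theta$* if it is multiplied by a factor in $[e^{-\theta},e^\theta]$. Two known results are needed.

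**Theorem 1.5.** [2, 13] *Let $B$ be a nonsingular $M$-matrix of order $N$ with $B\mathbf 1\ge0$. If its row sums and the moduli of its off-diagonal entries change by at most $\theta$, then the entries of $B^{-1}$ change by at most $2N\theta$. The same bound holds for the stationary distribution of an $N$-state Markov chain with one closed class, if its off-diagonal rates change by at most $\theta$.*

**Theorem 1.6.** ([1], cf. [12, Theorem 4.1]) *Given the off-diagonal entries and the row sums of such a matrix $B$, and a vector $b\ge0$, the GTH-like elimination computes $B^{-1}b$ with entrywise relative error $O(N^3\mathbf u)$, provided that $N^3\mathbf u$ is below an absolute constant.*

Here $\mathbf u$ is the unit roundoff of the standard model of floating-point arithmetic, without underflow or overflow.

In Section 2, we reduce (1.1) to a quadratic equation and collect some lemmas. The perturbation bound is proved in Section 3. In Section 4, we show that the crossing bounds survive perturbation and reduction. Rounding errors are analyzed in Section 5, and examples are given in Section 6.

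Inequalities, absolute values, and suprema of matrices are entrywise. The letter $c$ denotes positive absolute constants that may differ from line to line. In hypotheses, $c_0$ denotes a sufficiently large absolute constant. The exponents of $N$ have not been optimized.

## 2. Reduction of an MPE to a quadratic equation.

Group the levels into consecutive blocks of $n-1$, with levels $1,\dots,n-1$ forming block $1$. A jump changes the block by at most one. Taking the blocks as new levels, we obtain an equation

$$D+LX+UX^2=0 \tag{2.1}$$

of order $N$. An $\varepsilon$-perturbation of (1.1) induces an $\varepsilon$-perturbation of (2.1). The minimal solution $G$ of (2.1) has one nonzero block column, with blocks $S,S^2,\dots,S^{n-1}$.

We call $\mathbf T=(D,L,U)$ a *triple* if all rates of (2.1) are nonnegative and, from every state, the chain can be killed or reach a lower level. The last condition holds if $w>0$, and also under Assumption 1.4. For a triple, put

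$$C=UG,\qquad Y=-L-C,\qquad R=UY^{-1}.$$

The following facts are standard [4, 10]. Both $-L$ and $Y$ are nonsingular $M$-matrices, and

$$G=Y^{-1}D,\qquad C=RD,\qquad U+RL+R^2D=0. \tag{2.2}$$

The matrix $R$ is the minimal nonnegative solution of the last equation. The entry $(Y^{-1}R^d)_{ab}$ is the expected time spent in $(d+1,b)$ before level $0$ is reached from $(1,a)$. The matrices $G$, $C$, $Y^{-1}$, and $R$ are nondecreasing functions of the entries of $\mathbf T$.

Multiplying $\mathbf T$ on the left by a positive diagonal matrix $\Pi$ leaves $G$ unchanged. It replaces $C,Y,R$ by $\Pi C,\Pi Y,\Pi R\Pi^{-1}$. If the column sums of $D+L+U$ are nonpositive, then $\mathbf 1^TR\le\mathbf 1^T$, because $R^T$ is the minimal solution for $(U^T,L^T,D^T)$.

Define

$$V(s)=(1-s)\sum_{d\ge0}s^dR^dCG^d,\qquad V^*=\sup_{0\le s<1}V(s).$$

**Lemma 2.1.** *Let $\mathbf T$ be a triple obtained from (1.1), and let $\Gamma_1=(n-1)\Gamma$. Then*

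$$Y^{-1}V(s)G\le\Gamma_1G,\qquad V^*\le\Gamma_1C,\qquad Y^{-1}V^*G\le N^2\Gamma_1G.$$

*Proof.* The $(a,b)$ entry of $Y^{-1}R^dCG^{d+1}=Y^{-1}R^{d+1}DG^{d+1}$ is the expected number of jumps from block $d+2$ to block $d+1$, on the event counted by $G_{ab}$. This event consists of at most $n-1$ successive passages of the original chain. Conditioning on their end phases gives

$$Y^{-1}R^dCG^{d+1}\le\Gamma_1G.$$

Averaging over $d$ gives the first inequality. Multiplication by $U$ gives $R^{d+1}CG^{d+1}\le\Gamma_1C$, and hence the second. For the third, choose a nearly maximizing $s$ for each of the $N^2$ entries of $V^*$, and add the corresponding instances of the first inequality. □

Consider a Markov chain with jump rates or transition probabilities $q(v,v')$. Killing is treated as a jump to a state $\dagger$, at which all functions vanish. For a function $h$, put

$$\lambda_h(v)=\sum_{v'}q(v,v')\big(h(v)-h(v')\big)_+ .$$

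The next lemma is a form of the classical last-exit decomposition.

**Lemma 2.2.** *Let $h\ge0$ be superharmonic, and let $v$ be a transient state. Let $g(v)$ be the expected occupation of $v$ when the initial measure is $\alpha$. Then*

$$g(v)\lambda_h(v)\le\sum_{v'}\alpha(v')h(v').$$

*Proof.* Let $p(v')$ be the probability of hitting $v$ from $v'$, with $p(v)=1$. Let $g_0$ be the expected occupation of $v$ starting from $v$. By optional stopping, $h(v')\ge p(v')h(v)$. Hence

$$\lambda_h(v)\le h(v)\sum_{v'}q(v,v')(1-p(v'))=h(v)/g_0 .$$

Since $g(v)=g_0\sum_{v'}\alpha(v')p(v')$, a second use of $p(v')h(v)\le h(v')$ completes the proof. □

Apply the lemma to the chain of a triple, stopped at level $0$, and to the harmonic function $h(d,a)=(G^d)_{aj}$. Writing $\Lambda_{aj}=\lambda_h(1,a)$ and summing over $a$, we obtain

$$Y^{-1}\Lambda\le NG. \tag{2.3}$$

The last lemma of this section expresses the familiar fact that a rational function cannot imitate a logarithm over a long range.

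**Lemma 2.3.** *Let $f$ be a quotient of polynomials of degree at most $p$, with no pole in $[0,1]$. Then*

$$|f(1)-f(0)|\le c\,p\log(2p)\sup_{0\le s<1}(1-s)|f'(s)|.$$

*Proof.* We may assume that $f$ is not constant. Put $g(z)=zf'(1-z)$, and let $g^*$ be the supremum in the statement. We bound $\int_0^1|g(\sigma)|\,d\sigma/\sigma$.

The function $g$ has at most $4p$ nonzero zeros and poles $\xi_i$, counted with multiplicity. The intervals $|\xi_i|/(16p)<\sigma<16p|\xi_i|$ contribute at most $8p\log(16p)g^*$ to the integral.

The rest of $(0,1]$ consists of at most $4p+1$ intervals $I$. For complex $z$ with $|z|\in I$,

$$g(z)=\beta z^k\prod_i(1-\omega_i)^{\pm1}.$$

Here $\beta\neq0$ and $k\in\mathbb Z$ depend only on $I$, each $\omega_i$ is $z/\xi_i$ or $\xi_i/z$, and $|\omega_i|\le1/(16p)$. The product differs from $1$ by at most $e^{4/15}-1<1/3$.

Since $g(z)/z$ has a rational primitive, $g$ has mean zero on every circle $|z|=\sigma\in I$. Thus $k\ne0$, and $I$ contributes at most $\frac43|\beta|\sup_I\sigma^k\le2g^*$. □

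We also use an elementary inequality. If $0\le s'\le s<1$ and $\sigma=(1+s)/2$, then

$$(1-s)(1-s')\sum_{j=0}^ds'^{\,j}s^{d-j}\le4(1-\sigma)\sigma^{d+1}. \tag{2.4}$$

Indeed, the sum is at most $\sigma^{d+1}/(\sigma-s')$, and $\sigma-s'\ge(1-s')/2$.

## 3. Analysis for entrywise perturbations.

In the next two lemmas, the triple has positive killing rates and depends smoothly on a parameter. A dot denotes the derivative at a fixed parameter value, and every rate $q$ satisfies $|\dot q|\le\varepsilon q$.

Scaling the rows by the entries of $-\mathbf 1^T(D+L+U)^{-1}$, we may assume that $\mathbf 1^TR\le\mathbf 1^T$. Since $G\mathbf 1<\mathbf 1$, the solution $G$ is simple and differentiable. With $\Delta=\dot D+\dot LG+\dot UG^2$, differentiation of (2.1) gives

$$Y\dot G=\Delta+U\dot GG,\qquad U\dot G=\sum_{d\ge0}R^{d+1}\Delta G^d. \tag{3.1}$$

Write $\langle\Psi,X\rangle=\sum_{a,b}\Psi_{ab}X_{ab}$. Consider the discrete-time *product chain* on pairs of phases. It moves from $(a,b)$ to $(a',b')$ with probability $R_{a'a}G_{bb'}$, and it is killed with the remaining probability. Its transition operator $\mathcal Q$ satisfies

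$$\langle\mathcal Q\Psi,X\rangle=\langle\Psi,RXG\rangle.$$

Let $(\partial\Psi)_{ab}$ be the expected absolute increment of $\Psi$ in one step from $(a,b)$, including the step to $\dagger$.

The following lemma is the main step. It transfers the perturbation from the infinite chain to the product chain, which has only $N^2$ states.

**Lemma 3.1.** *For every matrix $\Psi\ge0$ and every integer $t\ge0$,*

$$\big|\langle\Psi,R^{t+1}\Delta G^t\rangle\big|\le4N^2\varepsilon\,\langle\partial\Psi,R^tCG^t\rangle .$$

*Proof.* Let $\psi_a$ be the $a$th row of $\Psi$, written as a column, and put $h_a(d)=G^d\psi_a$. As a function of level and phase, $h_a$ is harmonic at the levels $d\ge1$. For $v=(t+1,b)$,

$$(\Delta G^t\psi_a)_b=\sum_{v'}\dot q(v,v')\big(h_a(v')-h_a(v)\big).$$

By harmonicity, the modulus of this sum is at most $2\varepsilon\lambda_{h_a}(v)$. It is therefore enough to prove, for each of the $N^2$ pairs $(a_0,b_0)$, that

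$$(R^{t+1})_{a_0b_0}\,\lambda_{h_{a_0}}(t+1,b_0)\le2\langle\partial\Psi,R^tCG^t\rangle. \tag{3.2}$$

Let $\alpha$ be the value of $h_{a_0}$ at $(t+1,b_0)$. Truncate all the functions $h_a$ at this one value, by putting

$$\phi_a(d)=\min\{h_a(d),\alpha\mathbf 1\},\qquad \delta_a=-D\phi_a(t)-L\phi_a(t+1)-U\phi_a(t+2).$$

Each $\phi_a$ is superharmonic, so $\delta_a\ge0$. Moreover, $(\delta_{a_0})_{b_0}=\lambda_{h_{a_0}}(t+1,b_0)$. Thus the left side of (3.2) is at most $\sum_a(R^{t+1}\delta_a)_a$.

By (2.2), $-RL=U+R^2D$. Hence

$$R^{t+1}\delta_a=R^{t+2}D\phi_a(t+1)-R^{t+1}D\phi_a(t)-R^{t+1}U\phi_a(t+2)+R^tU\phi_a(t+1).$$

Take the $a$th entry, split off the leftmost factor $R$ in the first and third terms, and sum over $a$. This gives

$$\sum_a(R^{t+1}\delta_a)_a=\sum_a\big(R^{t+1}D\chi_a(t)-R^tU\chi_a(t+1)\big)_a, \tag{3.3}$$

where

$$\chi_a(d)=\sum_{a'}R_{a'a}\phi_{a'}(d+1)-\phi_a(d).$$

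Put $r_a=\sum_{a'}R_{a'a}\le1$. Truncation does not increase differences, so

$$|\chi_a(d)|\le G^d\Big(\sum_{a'}R_{a'a}|G\psi_{a'}-\psi_a|+(1-r_a)\psi_a\Big).$$

By the triangle inequality, the $b$th entry of the vector in parentheses is at most $(\partial\Psi)_{ab}$. Since $R^{t+1}DG^t=R^tUG^{t+1}=R^tCG^t$, (3.3) implies (3.2). □

**Lemma 3.2.** *For every matrix $W\ge0$,*

$$|\langle W,U\dot G\rangle|\le cN^7\varepsilon\sup_{0\le s<1}\langle W,V(s)\rangle .$$

*Proof.* The statement is invariant under row scaling. Denote the supremum by $v^*$, and put

$$f(s)=\sum_{d\ge0}s^{d+1}\langle W,R^{d+1}\Delta G^d\rangle .$$

This is a rational function of degree at most $N^2$, with no pole in $[0,1]$. We have $f(0)=0$ and $f(1)=\langle W,U\dot G\rangle$.

Fix $s\in[0,1)$, and let $\Psi=(I-s\mathcal Q)^{-1}W$ and $\Omega=V(s)/(1-s)$. By Lemma 3.1,

$$|f'(s)|=\Big|\sum_{t\ge0}s^t\langle\Psi,R^{t+1}\Delta G^t\rangle\Big|\le4N^2\varepsilon\langle\partial\Psi,\Omega\rangle. \tag{3.4}$$

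For the chain with transition operator $s\mathcal Q$, the function $\Psi$ is superharmonic, and $\Omega$ is the occupation measure when the initial measure is $C$. Let $\lambda_\Psi$ refer to this chain. Additional killing only increases $\lambda_\Psi$. So the identity $|x|=2(-x)_++x$ yields

$$\partial\Psi\le2\lambda_\Psi+\mathcal Q\Psi-\Psi\le2\lambda_\Psi+(1-s)\mathcal Q\Psi .$$

Applying Lemma 2.2 at each of the $N^2$ states gives

$$\langle\lambda_\Psi,\Omega\rangle\le N^2\langle\Psi,C\rangle=N^2\langle W,\Omega\rangle\le\frac{N^2v^*}{1-s}.$$

By (2.4) with $s'=s$,

$$(1-s)^2\langle\mathcal Q\Psi,\Omega\rangle=(1-s)^2\sum_{d\ge0}(d+1)s^d\langle W,R^{d+1}CG^{d+1}\rangle\le4v^* .$$

Thus (3.4) gives $(1-s)|f'(s)|\le24N^4\varepsilon v^*$. Lemma 2.3 with $p=N^2$ completes the proof. □

We now obtain the first main result. It requires neither simplicity nor irreducibility.

**Theorem 3.3.** *Suppose that the MPE (1.1) satisfies Assumption 1.1 and that $S_{ij}>0$. Let $\tilde S$ be the minimal nonnegative solution of an $\varepsilon$-perturbation, where $\varepsilon\le1$. If $\Gamma_{ij}\le\gamma$ for every equation on the line segment joining the two equations, then*

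$$\big|\log(\tilde S_{ij}/S_{ij})\big|\le cN^7\gamma\,\varepsilon .$$

*Proof.* Parametrize the segment by $t\in[0,1]$, so that $|\dot q|\le2\varepsilon q$ for every rate. Let $S_t$ be the minimal solution. Add $\kappa>0$ to all killing rates, and form the corresponding triples. Let $G_{ab}$ be the entry that corresponds to $S_{ij}$.

By (3.1),

$$\dot G=Y^{-1}\Delta+Y^{-1}(U\dot G)G.$$

As at the start of the proof of Lemma 3.1, $|\Delta|\le4\varepsilon\Lambda$. By (2.3), the first term is therefore at most $4N\varepsilon G$ in modulus.

For the $(a,b)$ entry of the second term, use Lemma 3.2 with $W_{a'b'}=(Y^{-1})_{aa'}G_{b'b}$. Then $\langle W,V(s)\rangle=(Y^{-1}V(s)G)_{ab}$ is an average of expected numbers of crossings of single levels, on the event counted by $G_{ab}$. Killing decreases these expectations, so the average is at most $\gamma(S_t)_{ij}$. Hence

$$|\dot G_{ab}|\le cN^7\gamma\varepsilon(S_t)_{ij}.$$

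Integrate over $[t,t']$ and let $\kappa\to0$. By monotone convergence,

$$|(S_{t'})_{ij}-(S_t)_{ij}|\le cN^7\gamma\varepsilon\int_t^{t'}(S_r)_{ij}\,dr .$$

So $(S_t)_{ij}$ is positive and Lipschitz, and its logarithmic derivative has modulus at most $cN^7\gamma\varepsilon$ almost everywhere. □

**Corollary 3.4.** *On the segment from a triple to an $\varepsilon$-perturbation of it, where $\varepsilon\le1$,*

$$|C_t-C_0|\le cN^7\varepsilon\int_0^tV^*_r\,dr .$$

*Proof.* Add killing as above. We have $\dot C=\dot UG+U\dot G$ and $|\dot U|G\le2\varepsilon V(0)$. Apply Lemma 3.2 to matrices $W$ with a single nonzero entry. Then integrate and remove the killing, noting that it can only have decreased $V^*$. □

## 4. Analysis for irreducible stochastic equations.

To use Corollary 3.4 repeatedly, we must control $V^*$ after a perturbation. This is delicate at a non-simple solution, where an arbitrarily small perturbation can make the chain either transient or positive recurrent.

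Call a triple *balanced* if its chain is irreducible and all row and column sums of $D+L+U$ vanish. Then $(U^T,L^T,D^T)$ is also balanced. Put

$$\mu=\mathbf 1^T(U-D)\mathbf 1,\qquad\Phi=\mathbf 1^T(U+D)\mathbf 1 .$$

Under Assumption 1.4, scaling the rows of (2.1) by $(\pi,\dots,\pi)$ gives a balanced triple $\mathbf T^\circ$, whose drift and flow are those in (1.2). A superscript $\circ$ refers to this triple, and $V^\circ$ denotes its matrix $V^*$.

By Theorem 1.5, an $\varepsilon$-perturbation of a balanced triple becomes a balanced $3N\varepsilon$-perturbation after a row scaling.

The next lemma completes $G$ and $R$ to stochastic matrices by rank-one terms, in the spirit of the shift technique [9].

**Lemma 4.1.** *Let $\mathbf T$ be balanced, and put $e=\mathbf 1-G\mathbf 1$.*

1) *There are unique probability vectors $x,y$ with $Rx=\rho(R)x$ and $y^TG=\rho(G)y^T$.*
2) *$Ye=Y\mathbf 1-D\mathbf 1=\mu_+x$, and $\mathbf 1^TC\mathbf 1=(\Phi-|\mu|)/2$.*
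3) *The stochastic matrix $\bar G=G+ey^T$ has the zero pattern of $G$, and $\bar G^d\to\mathbf 1y^T$. Moreover,*
$$\bar G=(Y-\mu_+xy^T)^{-1}D,$$
*where the inverted matrix is a nonsingular $M$-matrix with row sums $D\mathbf 1$. The transposed statements hold for $\bar R=R+x(\mathbf 1^T-\mathbf 1^TR)$.*
4) *Along a segment of balanced triples with a fixed zero pattern, $C,Y,G,R,x,y$ are continuous and have fixed zero patterns.*

*Proof.* 1) Since $G$ has no zero row, its graph has a cycle. Let $b$ lie on a cycle of length $q$. From any state $(0,a)$, the chain can reach $(d,b)$ for each $d=0,\dots,q-1$. It can then descend along the cycle as often as we wish. Hence

$$(G^t)_{ab}>0\quad\text{for every }a\text{ and all large }t. \tag{4.1}$$

Thus the phases on cycles form one closed primitive class, and the remaining diagonal block of $G$ is nilpotent. So $\rho(G)$ is a simple eigenvalue, and $y$ is supported on this class. The transposed triple gives $x$.

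2) The drift criterion [10] states that $e=0$ if $\mu\le0$. By transposition, $\mathbf 1^TR=\mathbf 1^T$ if $\mu\ge0$.

The zero row sums give $Ye=Y\mathbf 1-D\mathbf 1=Ue$, so $R(Ye)=Ye$. If $\mu\le0$, then $Ye=0$ and $C\mathbf 1=U\mathbf 1$. If $\mu>0$, then $\mathbf 1^TC=\mathbf 1^TD$. Hence $\mathbf 1^TUe=\mu$ and $Ye=\mu x$.

3) If $e_a>0$, the chain can go from $(1,a)$ to arbitrarily high levels without visiting level $0$. By (4.1), $G_{ab}>0$ whenever $y_b>0$. So the two patterns agree. Also $y^T\bar G=y^T$, which gives the limit. By 2),

$$(Y-\mu_+xy^T)\bar G=D,$$

and the row sums of $Y-\mu_+xy^T$ are $D\mathbf 1$. Since $Y^{-1}D$ has no zero row, every phase leads in the graph of $Y$ to a phase at which $D\mathbf 1$ is positive. This proves nonsingularity.

4) Each entry of $C$ is a sum over paths of continuous nonnegative terms, so it is lower semicontinuous. By 2), the sum of the entries is continuous. Hence $C$ is continuous, and so are $Y$, $G$, $R$, and the simple eigenvectors $x,y$. The zero patterns are determined by the possible paths. □

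One step of *cyclic reduction* [4, 5] replaces a triple $\mathbf T$ by the triple $\mathbf T'$ given by

$$D'=DFD,\qquad L'=L+J+DFU,\qquad U'=UFU,$$

where $F=(-L)^{-1}$ and $J=UFD$. It describes the chain observed on the even levels. Thus $G'=G^2$ and $R'=R^2$, and $\mathbf T'$ is balanced if $\mathbf T$ is.

**Lemma 4.2.** *For every triple,*

$$C'=C-J,\qquad C'\le RCG,\qquad L'+C'\ge L+C .$$

*If $\mathbf T$ is balanced, then also*

$$U'\mathbf 1=U\mathbf 1-J\mathbf 1,\quad \mu'=\mu,\quad\Phi'\le\Phi,\quad x'=x,\quad y'=y,\quad\bar G'=\bar G^2,\quad\bar R'=\bar R^2 .$$

*Proof.* We have $C'=UFUG^2=UF(-LG-D)=C-J$, which also gives the third relation. Since $F\le Y^{-1}$, we have $C'=UFCG\le RCG$.

In the balanced case, $F(D+U)\mathbf 1=\mathbf 1$, so $U'\mathbf 1=U\mathbf 1-J\mathbf 1$. By transposition, $\mathbf 1^TD'=\mathbf 1^TD-\mathbf 1^TJ$. These identities give the assertions on $\mu$ and $\Phi$. The vectors $x,y$ are unchanged by uniqueness. Finally, $\bar G^2=G^2+(Ge+e)y^T=\bar G'$, and similarly for $\bar R$. □

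An *$\eta$-history* of length $K\ge1$ is a sequence of balanced triples $\mathbf T^{(0)},\dots,\mathbf T^{(K)}$ in which $\mathbf T^{(0)}$ is an $\eta$-perturbation of $\mathbf T^\circ$, and each $\mathbf T^{(k+1)}$ is an $\eta$-perturbation of $(\mathbf T^{(k)})'$. We regard each perturbation as a line segment. A history thus consists of $K+1$ segments, separated by exact reduction steps.

**Lemma 4.3.** *Let Assumptions 1.1 and 1.4 hold. Suppose that*

$$c_0K^2N^{12}\Gamma_1\eta\le1,\quad\text{and either}\quad\mu^\circ=0\quad\text{or}\quad|\mu^\circ|\ge c_0KN^3\eta\,\Phi^\circ. \tag{4.2}$$

*Then $V^*\le2V^\circ$ on every segment of an $\eta$-history of length $K$.*

*Proof.* Throughout the history, let $(R_*,G_*)$ denote $(\bar R,\bar G)$ if $\mu^\circ=0$, and $(R,G)$ otherwise. Define

$$\mathcal R_s(X)=(1-s)\sum_{d\ge0}s^dR_*^dXG_*^d,\qquad Z=\sup_{0\le s<1}\mathcal R_s(C).$$

Then $V^*\le Z$, and initially $Z=V^\circ$.

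An exact reduction step does not increase $Z$. Indeed, Lemma 4.2 gives $(1+s)C'\le C+sR_*CG_*$, and therefore $\mathcal R'_{s^2}(C')\le\mathcal R_s(C)$.

Along a segment, the transition and killing probabilities of the product chain of $(R_*,G_*)$ are continuous and have a fixed zero pattern. For the killing probabilities, this holds because they vanish when $\mu^\circ=0$, while $\mu$ keeps its sign otherwise, by (4.5) below. By Theorem 1.5, applied uniformly in $s$, the matrix $Z$ is also continuous with a fixed zero pattern.

Suppose now that, up to some point of the history,

$$Z\le2V^\circ,\quad\text{and, if }\mu^\circ=0,\text{ also}\quad x\le2x^\circ,\quad y\le2y^\circ. \tag{4.3}$$

By continuity, it suffices to show that (4.3) then holds up to that point with $3/2$ in place of $2$.

Put $\theta=N^7\Gamma_1\eta$. By Corollary 3.4 and Lemma 2.1, on each segment

$$|C_t-C_0|\le cN^7\eta V^\circ\le c\theta C^\circ. \tag{4.4}$$

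Independently of (4.3), Lemma 4.2 gives $\Phi\le2\Phi^\circ$ throughout. Hence

$$|\mu_t-\mu_0|\le c\eta\Phi^\circ\ \text{ on each segment},\qquad|\mu-\mu^\circ|\le cK\eta\Phi^\circ\ \text{ throughout}. \tag{4.5}$$

Off the diagonal, $L+C$ is initially at least $C^\circ$, and exact reduction does not decrease it. By (4.4), it stays above

$$(e^{-2K\eta}-cK\theta)C^\circ\ge C^\circ/2 .$$

Consequently, the moduli of the off-diagonal entries of $Y$ change by at most $c\theta$ on each segment.

*Case $\mu^\circ=0$.* Both $G^\circ$ and $(R^\circ)^T$ are stochastic. So the matrix $V(s)$ of $\mathbf T^\circ$ tends to $\frac12\Phi^\circ x^\circ y^{\circ T}$ as $s\to1$. By (4.3) and (4.5),

$$|\mu|\,xy^T\le cK\eta V^\circ\le cK\theta C^\circ .$$

Thus the moduli of the off-diagonal entries of $Y-\mu_+xy^T$ change by at most $cK\theta$ on each segment. Its row sums $D\mathbf 1$ change by at most $\eta$.

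By Lemma 4.1 and Theorem 1.5, $\bar G$ changes by at most $cKN\theta$, and its stationary vector $y$ by at most $cKN^2\theta$. The same holds for $\bar R$ and $x$. Over all segments, $x$ and $y$ change by at most $cK^2N^2\theta$, which is less than $\log(3/2)$ by (4.2).

*Case $\mu^\circ\ne0$.* Suppose that $\mu^\circ>0$; the other sign is treated by transposition. By (4.2) and (4.5), $\mu\ge\mu^\circ/2$ throughout. Hence $\mathbf 1^TR=\mathbf 1^T$ and $\mathbf 1^TY=\mathbf 1^TU$.

Theorem 1.5 for $Y^T$ shows that, on each segment, $R$ changes by at most $cN\theta$. So $x$ changes by at most $cN^2\theta$. The drift changes by at most $c\eta\Phi^\circ/\mu^\circ$. Since $Y\mathbf 1=D\mathbf 1+\mu x$, Theorem 1.5 for $Y$ now shows that $G=Y^{-1}D$ and $e=\mu Y^{-1}x$ change by at most $c(N^3\theta+N\eta\Phi^\circ/\mu^\circ)$.

In both cases, the transition and killing probabilities of the product chain of $(R_*,G_*)$ change on each segment by at most

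$$\theta'=c\big(KN^3\theta+N\eta\Phi^\circ/|\mu^\circ|\big),$$

where the last term is omitted if $\mu^\circ=0$. By Theorem 1.5, the entries of the operator $\mathcal R_s$ change by at most $2N^2\theta'$, uniformly in $s$.

It remains to account for the change in $C$. By (2.4), $\mathcal R_s(\mathcal R_{s'}(C))\le4Z$ for all $s,s'$. Choosing one $s'$ for each entry of $Z$ gives $\mathcal R_s(Z)\le4N^2Z$.

Corollary 3.4 gives $C_t\le C_0+cN^7\eta\int_0^tZ_r\,dr$. Apply the operator $\mathcal R_s$ belonging to the point $t$, and compare it with those belonging to $0$ and $r$. We obtain

$$Z_t\le e^{2N^2\theta'}\big(Z_0+cN^9\eta V^\circ\big).$$

After at most $2K$ segments,

$$Z\le e^{4KN^2\theta'}(1+cKN^9\eta)V^\circ\le\tfrac32V^\circ$$

by (4.2). □

The next lemma converts an approximation of $C$ into an approximation of $G$.

**Lemma 4.4.** *Let $\mathbf T=\mathbf T^\circ$. Suppose that $\hat Y=-L-\Sigma+\operatorname{diag}(\xi)$ is a nonsingular $M$-matrix, where $\Sigma\ge0$ vanishes wherever $C$ does. Suppose also that*

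$$Y^{-1}|C-\Sigma|G\le\beta_1G,\qquad|\xi|\le\beta_2U\mathbf 1,\qquad\beta:=\beta_1+(\Gamma_1+N)\beta_2\le\tfrac12 .$$

*Then $|\hat Y^{-1}D-G|\le2\beta G$.*

*Proof.* The definition of $\Lambda$ gives $\operatorname{diag}(U\mathbf 1)G\le UG^2+\Lambda$. By Lemma 2.1 with $s=0$ and by (2.3),

$$Y^{-1}\operatorname{diag}(U\mathbf 1)G\le(\Gamma_1+N)G .$$

Hence $Y^{-1}|\hat Y-Y|G\le\beta G$.

The graph of $\hat Y$ is contained in that of $Y$, so $X=\hat Y^{-1}D$ vanishes wherever $G$ does. Let $\alpha$ be the least number with $|X-G|\le\alpha G$. From $X-G=-Y^{-1}(\hat Y-Y)X$, we get $\alpha\le\beta(1+\alpha)$. □

**Theorem 4.5.** *Let the MPE (1.1) satisfy Assumptions 1.1 and 1.4. Suppose that $c_0N^{14}\Gamma\varepsilon\le1$, and that either $\mu=0$ or $|\mu|\ge c_0N^4\varepsilon\Phi$. Then the minimal nonnegative solution $\tilde S$ of every $\varepsilon$-perturbation satisfies*

$$|\tilde S-S|\le cN^{11}\Gamma\varepsilon\,S .$$

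*Proof.* After a row scaling, the perturbed triple $\tilde{\mathbf T}$ is a balanced $\eta$-perturbation of $\mathbf T^\circ$, with $\eta=3N\varepsilon$. Since $\Gamma_1\le N\Gamma$, Lemma 4.3 applies with $K=1$. Corollary 3.4 then gives

$$|\tilde C-C^\circ|\le cN^7\eta V^\circ .$$

Take $\Sigma=\tilde C$ and $\xi=(\tilde U-U^\circ)\mathbf 1$ in Lemma 4.4. The row sums of $\hat Y$ are $D^\circ\mathbf 1+\tilde U\tilde e$, and those of $\tilde Y$ are $\tilde D\mathbf 1+\tilde U\tilde e$. In passing from $\tilde Y$ to $\hat Y$, the row sums and the moduli of the off-diagonal entries therefore change by at most $\eta$. So $\hat Y$ is a nonsingular $M$-matrix, and $\hat Y^{-1}D^\circ$ agrees with $\tilde G$ up to entrywise factors $e^{\pm cN\eta}$.

By Lemma 2.1, we may take $\beta_1=cN^9\Gamma_1\eta$ and $\beta_2=2\eta$. Lemma 4.4 gives the result. □

## 5. Cyclic reduction in floating-point arithmetic.

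The following algorithm is ordinary cyclic reduction, with GTH-like elimination for the linear systems. Only the off-diagonal entries of $L$ and $H$ are stored, and no cancellation occurs.

**Algorithm 5.1.** Subtraction-free cyclic reduction with $K$ steps, for an MPE with $w=0$.

1. Form $(D,L,U)$ from the rates; $D_0\leftarrow D$; $H\leftarrow L$;
2. Solve $(-L)[E_1\ E_2]=[D\ U]$, using the row sums $(D+U)\mathbf 1$;
3. $J\leftarrow UE_1$; $L\leftarrow L+J+DE_2$; $H\leftarrow H+J$;
4. $D\leftarrow DE_1$; $U\leftarrow UE_2$;
5. If fewer than $K$ reductions have been made, go to step 2;
6. Solve $(-H)\hat G=D_0$, using the row sums $(D_0+U)\mathbf 1$;
7. Return the block $\hat S$ of $\hat G$ that corresponds to $S$.

To measure truncation, put $\zeta=1-2^{-K}$. Let $S_\zeta$ be the minimal nonnegative solution of (1.1) with $A_0$ replaced by $\zeta A_0$, and define

$$\tau_K=\max_{S_{ij}>0}\big(1-(S_\zeta)_{ij}/S_{ij}\big).$$

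This number involves no rounding, and it decreases to $0$ as $K\to\infty$. We first show that it also controls the truncation of a perturbed reduction.

**Lemma 5.2.** *Under the hypotheses of Lemma 4.3, suppose that $n\tau_K\le1/2$, and put $\Sigma=\sum_{k<K}J^{(k)}$. Then*

$$(Y^\circ)^{-1}|C^\circ-\Sigma|\,G^\circ\le c\,(KN^9\Gamma_1\eta+n\tau_K)\,G^\circ .$$

*Proof.* Lemmas 4.2 and 4.3 and Corollary 3.4 give, by telescoping,

$$|C^\circ-\Sigma-C^{(K)}|\le cKN^7\eta V^\circ. \tag{5.1}$$

To bound $C^{(K)}$, construct a second sequence of triples, marked by a subscript $\zeta$, starting from $(D^\circ,L^\circ,\zeta U^\circ)$. When the history undergoes an exact reduction, so does the second sequence. On a segment, multiply each jump rate of the second sequence by the same factor as the corresponding rate of the history. Keep the difference between the diagonals of $L$ and $L_\zeta$ fixed.

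Both operations preserve $\mathbf T_\zeta\le\mathbf T$. A killing rate of $\mathbf T_\zeta$ is a sum of differences of corresponding jump rates, plus the fixed diagonal difference. It therefore changes by at most $\eta$ on a segment. So Corollary 3.4 applies to the second sequence, and $V^*_\zeta\le V^*\le2V^\circ$ by monotonicity.

Moreover, $J_\zeta^{(k)}\le J^{(k)}$, and induction gives $U^{(k)}_\zeta\le\zeta^{2^k}U^{(k)}$. In particular, $C_\zeta^{(K)}\le\frac12C^{(K)}$. Telescoping again, we obtain

$$C^\circ_\zeta\le\Sigma+\tfrac12C^{(K)}+cKN^7\eta V^\circ .$$

Together with (5.1), this yields

$$|C^\circ-\Sigma|\le2(C^\circ-C^\circ_\zeta)+cKN^7\eta V^\circ. \tag{5.2}$$

In $G^\circ_\zeta$, a path receives a factor $\zeta$ for every jump to a higher block. There are fewer such jumps than downward jumps of the original chain. So the nonzero blocks of $G^\circ_\zeta$ dominate $S_\zeta,\dots,S_\zeta^{n-1}$, and

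$$G^\circ_\zeta\ge(1-n\tau_K)G^\circ .$$

By (2.2),

$$(Y^\circ)^{-1}(C^\circ-C^\circ_\zeta)G^\circ_\zeta=G^\circ-G^\circ_\zeta\le n\tau_KG^\circ .$$

Since $G^\circ\le2G^\circ_\zeta$, the result follows from (5.2) and Lemma 2.1. □

**Theorem 5.3.** *Let the MPE (1.1) satisfy Assumptions 1.1 and 1.4, and let $\varepsilon\ge N^3\mathbf u$. Run Algorithm 5.1 with $K\ge1$ steps, without underflow or overflow, on floating-point rates that form an $\varepsilon$-perturbation of (1.1). Suppose that*

$$c_0K^2N^{14}\Gamma\varepsilon\le1,\qquad c_0\,n\tau_K\le1,$$

*and that either $S$ is non-simple or $|\mu|\ge c_0KN^4\varepsilon\Phi$. Then the algorithm does not break down, and*

$$|\hat S-S|\le c\,\big(KN^{11}\Gamma\varepsilon+n\tau_K\big)\,S. \tag{5.3}$$

*Proof.* All computed quantities have the same zero patterns as in exact arithmetic. For a matrix with nonpositive off-diagonal entries and nonnegative row sums, nonsingularity depends only on the zero pattern of these data. In exact arithmetic, the matrices in step 2 are nonsingular. The matrix in step 6 is nonsingular too, since it is a $Z$-matrix that dominates the initial $Y$. So no breakdown occurs.

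By Theorem 1.6, each computed triple is a $cN^3\mathbf u$-perturbation of the exact reduction of the preceding computed triple. Balance the computed triples successively. They become an $\eta$-history with $\eta=cN\varepsilon$, and (4.2) holds. The balancing row factors differ from those of $\mathbf T^\circ$ by factors $e^{\pm cK\eta}$.

Put

$$\Sigma=\sum_{k<K}J^{(k)},\qquad\xi=\Sigma\mathbf 1+U^{(K)}\mathbf 1-U^\circ\mathbf 1,\qquad\hat Y=-L^\circ-\Sigma+\operatorname{diag}(\xi).$$

The row sums of $\hat Y$ are $(D^\circ+U^{(K)})\mathbf 1$.

Scale the system in step 6 by the row factors of $\mathbf T^\circ$. Its off-diagonal entries, row sums, and right side then agree with those of $\hat YX=D^\circ$ up to factors $e^{\pm cK\eta}$. These factors include the errors made in accumulating $H$. Thus $\hat Y$ is a nonsingular $M$-matrix. By Theorems 1.5 and 1.6, $\hat G$ agrees with $\hat Y^{-1}D^\circ$ up to entrywise factors $e^{\pm cKN\eta}$.

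By Lemma 4.2, $\Sigma$ vanishes wherever $C^\circ$ does, and $U^{(k)}\mathbf 1\le2U^\circ\mathbf 1$ for every $k$. Telescoping $U\mathbf 1=J\mathbf 1+U'\mathbf 1$ gives

$$|\xi|\le cK\eta\,U^\circ\mathbf 1 .$$

Lemmas 5.2 and 4.4 now show that

$$|\hat Y^{-1}D^\circ-G^\circ|\le c\,(KN^9\Gamma_1\eta+n\tau_K)\,G^\circ .$$

Since $\Gamma_1\le N\Gamma$, this proves (5.3). □

Viewing a doubling or reduction step as the censoring of a Markov chain, and applying Theorem 1.5 to it, is an established idea; compare [12]. By itself, it allows the relative error to double at every step. Lemmas 3.2 and 4.3 prevent this growth from reaching the solution.

**Remark 5.4.** Consider the equations that satisfy Assumptions 1.1 and 1.4 and have a fixed zero pattern. The argument for Lemma 4.1 shows that $Y^{-1}$ and $G$ are continuous on this set. Since $\mathbf 1^TR\le\mathbf 1^T$ after balancing, the occupation times $Y^{-1}R^d$ are locally bounded, uniformly in $d$. Hence $\Gamma$ is finite and locally bounded, including at $\mu=0$.

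The required number of steps is logarithmic. Fix $m$ and $n$, and consider all such equations with positive rates in $[p,1]$, where $p\le1/2$. By Dini's theorem, there is a $\zeta<1$ such that $S_\zeta\ge(1-p)S$ for all of them. The supremum of the admissible values of $1-\zeta$ is a positive nondecreasing semialgebraic function of $p$, so it is at least a fixed power of $p$. Therefore $\tau_K\le\mathbf u$ for some

$$K=O_{m,n}\big(\log(1/(p\mathbf u))\big).$$

For a fixed non-simple equation, (5.3) thus gives entrywise relative error $O(\mathbf u\log(1/\mathbf u))$.

## 6. Examples.

Both examples are exact calculations with $n=2$, and both have non-simple solutions.

**Example 6.1.** The linear dependence on $\Gamma$ cannot be improved. Let

$$A_0=A_2=I_2,\qquad A_1=\delta\begin{bmatrix}-1&1\\1&-1\end{bmatrix}-2I_2,\qquad\delta>0 .$$

The solution $S$ is symmetric and stochastic, with second eigenvalue $1-r$, where $r>0$ and $r^2+2\delta r-2\delta=0$. Hence $S_{12}=r/2$. Here $R=C=Y^{-1}=S$, so

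$$\nu_{ij}(d)=(S^{2d+1})_{ij}/S_{ij},\qquad\Gamma=\Gamma_{12}=1/r .$$

Multiply $A_0$ by $1+\varepsilon$, where $\varepsilon\ge0$, and adjust the diagonal of $A_1$. The equation for $r$ becomes $r^2+(2\delta+\varepsilon)r-2\delta=0$. Therefore

$$\frac{d\log S_{12}}{d\varepsilon}\Big|_{\varepsilon=0+}=-\frac1{2r+2\delta}\sim-\frac\Gamma2\qquad(\delta\to0),$$

and $\Gamma\to\infty$ in this limit.

**Example 6.2.** A slow phase process need not cause a large crossing number. Let $m=2l$, and fix a symmetric generator $Q$ with positive off-diagonal entries. For $0<\delta\le1$, put

$$A_2=I_l\oplus0,\qquad A_0=0\oplus I_l,\qquad A_1=\delta Q-I_m .$$

This triple is balanced and has $\mu=0$. The nonzero columns of $S$ are those with $j>l$. In this example, constants may depend on $Q$.

Let $i\le l<j$. With probability bounded below, the chain rises by at most $2/\delta$ levels, switches to phase $j$, and descends without switching again. So $S_{ij}$ is bounded below. Row $i$ of $Y^{-1}R^dCG^{d+1}$ equals row $i$ of $R^{d+1}CG^{d+1}$, whose entries are at most $\mathbf 1^TC\mathbf 1=l$. Hence $\Gamma_{ij}=O(1)$.

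Let $i,j>l$. Then $S_{ij}$ is at least a constant times $\delta$, while the chain reaches level $2$ with probability $O(\delta)$. To do so, it must first enter one of the phases $1,\dots,l$ at level $1$. The preceding bound again gives $\Gamma_{ij}=O(1)$.

Thus $\Gamma=O(1)$ uniformly in $\delta$. In contrast, a passage from a phase $i\le l$ reaches height $1/\delta$ with probability bounded below. An analysis that lets errors double at each step would therefore lose a factor of order $1/\delta$. Theorem 5.3 and Remark 5.4 give entrywise relative error

$$O\big(\mathbf u\log(1/(\delta\mathbf u))\big),$$

provided that $\mathbf u\log^2(1/(\delta\mathbf u))$ is sufficiently small. This includes values of $\delta$ far below $\mathbf u$.

The powers of $N$ in our bounds are too large for practical error estimates, and their optimal values remain open. We also do not know whether the restriction on very small nonzero drifts in Theorems 4.5 and 5.3 can be removed.
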